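# An Elementary Proof of the Finiteness and Discretization Results for the Problem of Locating a Semi-Obnoxious Facility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the location problem with attraction and repulsion under mixed polyhedral gauges, posed on $\mathbb R^n$ or on a convex polyhedron with non-empty interior. Wagner characterized the finiteness of its optimal value by an inclusion between Minkowski sums of dual unit balls. She also showed that a finite value is attained at grid points, both in the problem itself and in its Toland–Singer dual. We give a short, self-contained proof of these results, based on nearest points in compact convex sets and the theorem of Weierstrass. The finiteness criterion, but not the attainment statement, extends to non-polyhedral gauges.

## 1 Introduction

Location theory began with the question of Fermat and Weber: where should a facility be placed so that the weighted sum of its distances to given points is smallest? An airport or a power plant should also be far from some of these points. The corresponding distances then enter with a negative sign. The objective becomes a difference of convex functions (a d.c. function) and may be unbounded below.

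Wagner (2014) [12] treats this problem for mixed polyhedral gauges, without constraints and on polyhedra with non-empty interior; see also Wagner, Martínez-Legaz and Tammer (2016) [13]. The main result of [12], on which its algorithms rest, consists of a **finiteness criterion** and of **discretization results** for the problem and its dual. In this paper we prove it under the same assumptions by two observations.

1. **The feasible set is one more unit ball.** Seen from an interior point, it defines a gauge, possibly a degenerate one. The criterion then compares the support functions of two compact sets, whether or not constraints are present.
2. **Raising the attraction weights by a common factor leaves the grid unchanged.** If the objective is bounded below, any such increase makes it coercive. The minimizer farthest from the origin is then a grid point.

Section 2 compares this argument with earlier ones. The problem is formulated in Section 3, and Section 4 supplies the preliminaries. The main theorem is stated and proved in Section 5. Section 6 deals with non-polyhedral data, and Section 7 concludes.

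## 2 A Brief Literature Overview

For a **single gauge** common to all facilities and no constraints, finiteness is decided by comparing the total weights; see Drezner and Wesolowsky (1991) [2] and Nickel and Dudenhöffer (1997) [6]. Elementary convex sets go back to Durier and Michelot (1985) [3].

For **mixed gauges**, Wagner [12] passes to the dual problem of Toland (1978) [11] and Singer (1979) [10]. Her proof computes the conjugates as infimal convolutions, determines their domains, and uses the polyhedrality of conjugates and the subdifferentiability of polyhedral functions.

General **polyhedral d.c. programs** are studied by Pham Dinh and Le Thi (1997) [7], Polyakova (2011) [8], Löhne and Wagner (2017) [5], and Huong, Huyen and Yen (2024) [4]. The closest work is that of vom Dahl and Löhne (2020) [1, Theorem 1, Corollary 12], who characterize solvability by recession cones. Their proof decomposes an epigraph by the Minkowski–Weyl theorem. To obtain Wagner's inclusion from it, one must still compute and dualize the recession cones. Alternatively, one can split the problem into finitely many linear programs, following the decomposition in [4, 7], and invoke the existence and duality theorems of linear programming.

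The proof below is simpler in that it needs none of this theory. It uses no calculus of conjugates or subdifferentials, no Minkowski–Weyl theorem, no Farkas lemma, and not even the closedness of finitely generated cones.

Its individual devices are classical. Replacing a convex function by its homogeneous part is the idea of the recession function (Rockafellar [9, Sections 8 and 13]). Farthest points are a standard source of extreme points, and coercive perturbations are a standard way to obtain minimizers. The exchange of infima in Section 5.2 is the usual proof of Toland–Singer duality. Our contribution is to combine these devices through the two observations above.

## 3 Formulation of the Location Problem

For a closed convex set $B\subseteq\mathbb R^n$ with $0\in\operatorname{int}B$, the *gauge* and the *polar set* are
$$\gamma_B(x):=\inf\{\lambda>0\mid x\in\lambda B\},\qquad B^*:=\{y\mid \langle x,y\rangle\le 1\text{ for all }x\in B\}.$$
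If $B$ is bounded, we call it a *unit ball*. Except in Section 6, all unit balls are *polyhedral*, that is, intersections of finitely many closed half-spaces.

We are given $\overline M\ge1$ attraction points $\overline a^m$ and $\underline M\ge1$ repulsion points $\underline a^m$. They carry weights $\overline w_m,\underline w_m>0$ and unit balls $\overline B_m,\underline B_m$. Put
$$g(x):=\sum_{m=1}^{\overline M}\overline w_m\gamma_{\overline B_m}(x-\overline a^m),\qquad h(x):=\sum_{m=1}^{\underline M}\underline w_m\gamma_{\underline B_m}(x-\underline a^m).$$
The feasible set is
$$\mathcal H:=\{x\in\mathbb R^n\mid\langle q^i,x\rangle\le c_i,\ i=1,\dots,I\},\qquad q^i\neq0.$$
As in [12], we assume $\operatorname{int}\mathcal H\ne\emptyset$. The case $I=0$ is the unconstrained problem. The location problem is
$$\alpha:=\inf_{x\in\mathcal H}\{g(x)-h(x)\}.\tag{P}$$
We abbreviate $\overline K_m:=\overline w_m\overline B_m^*$ and $\underline K_m:=\underline w_m\underline B_m^*$, and set
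$$\overline K:=\sum_{m=1}^{\overline M}\overline K_m,\qquad \underline K:=\sum_{m=1}^{\underline M}\underline K_m,\qquad Q:=\sum_{i=1}^I\mathbb R_+q^i,$$
with $Q=\{0\}$ if $I=0$.

## 4 Preliminaries

### 4.1 Support Functions and Gauge Distances

The Euclidean norm is denoted by $|\cdot|$. The *support function* of a non-empty compact convex set $A$ is $\sigma_A(u):=\max_{y\in A}\langle u,y\rangle$. It is continuous, subadditive and positively homogeneous, and $\sigma_{A+tA'}=\sigma_A+t\sigma_{A'}$ for $t\ge0$. The next lemma is standard; we include the proof.

**Lemma 4.1.**

(a) For non-empty compact convex sets $A,A'$, we have $A\subseteq A'$ if and only if $\sigma_A\le\sigma_{A'}$.

(b) Let $B=\{x\mid\langle p^r,x\rangle\le1,\ r=1,\dots,R\}$ and $P=\operatorname{conv}\{0,p^1,\dots,p^R\}$. Then $\gamma_B=\sigma_P$ and $B^*=P$.

*Proof.* (a) The "only if" part is clear. Suppose $y\in A\setminus A'$. Let $z$ be the point of $A'$ nearest to $y$, and put $u:=y-z\neq0$. Then $\langle u,z'-z\rangle\le0$ for all $z'\in A'$. Hence $\sigma_{A'}(u)=\langle u,z\rangle<\langle u,y\rangle\le\sigma_A(u)$.

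(b) For $\lambda>0$, the relation $x\in\lambda B$ means $\sigma_P(x)\le\lambda$. As $\sigma_P\geq0$, this gives $\gamma_B=\sigma_P$. Further, $y\in B^*$ means $\langle\cdot,y\rangle\le\gamma_B$, which by (a) means $y\in P$. □

Thus each $\overline K_m$ and each $\underline K_m$ is the convex hull of a finite set, and
$$g(x)=\sum_m\sigma_{\overline K_m}(x-\overline a^m),\qquad h(x)=\sum_m\sigma_{\underline K_m}(x-\underline a^m).\tag{4.1}$$
In particular, $g$ and $h$ are maxima of finitely many affine functions. Moreover $g\ge0$, and $g(x)\to\infty$ as $|x|\to\infty$ because the unit balls are bounded.

### 4.2 Elementary Convex Sets

For $\pi=(y^1,\dots,y^{\overline M})\in\overline K_1\times\dots\times\overline K_{\overline M}$, put
$$\ell_\pi(x):=\sum_m\langle y^m,x-\overline a^m\rangle,\qquad E_\pi:=\{x\in\mathcal H\mid g(x)=\ell_\pi(x)\}.$$
By (4.1), $\ell_\pi\le g$. We also use the sets
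$$\partial h(x):=\{y\mid h(z)\ge h(x)+\langle y,z-x\rangle\text{ for all }z\},\qquad X(y):=\operatorname*{argmin}_{x\in\mathcal H}\{g(x)-\langle x,y\rangle\}.$$

**Definition 4.2.** An extreme point of a set $E_\pi$ is a *grid point w.r.t. attraction*. An extreme point of a set $\partial h(x)$ is a *dual grid point w.r.t. repulsion*.

**Remark 4.3.** These are grid points in the sense of [12, Definitions 4.17, 5.10 and 8.12]. The dual definition is the same as there. For the primal one, $g(x)=\ell_\pi(x)$ holds exactly when it holds summand by summand, so
$$E_\pi=\mathcal H\cap\bigcap_m\big[\overline a^m+N_{\overline K_m}(y^m)\big],$$
where $N$ denotes the normal cone. A non-empty $E_\pi$ also equals $X(\sum_m y^m)$, since $g-\ell_\pi\ge0$ vanishes on $\mathcal H$ exactly on $E_\pi$.

Finally, $X(y)$ is the set written $\partial g_{\mathcal H}^*(y)$ in [12]. Indeed, for a proper closed convex function $\phi$, the set $\partial\phi^*(y)$ consists of the minimizers of $\phi-\langle\cdot,y\rangle$ [9, Theorem 23.5]. This remark only matches the notation and is not used in the proofs.

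**Lemma 4.4.**

(a) Finitely many sets $E_\pi$ cover $\mathcal H$, and the set $\overline V$ of their extreme points is finite.

(b) There is a finite set $\underline V$ of dual grid points that meets $\partial h(x)$ for every $x\in\mathbb R^n$.

*Proof.* (a) Let $\Pi$ be the product of finite sets whose convex hulls are the $\overline K_m$. Then $g=\max_{\pi\in\Pi}\ell_\pi$, so the sets $E_\pi$ with $\pi\in\Pi$ are polyhedra covering $\mathcal H$.

A polyhedron has only finitely many extreme points. Indeed, if the same inequalities are active at two of its points $v\ne v'$, then $v\pm s(v'-v)$ lies in it for small $s>0$, so $v$ is not extreme.

(b) Write $h$ as a maximum of finitely many affine functions, none of which can be omitted, and let $\underline V$ be the set of their gradients. Each of these functions exceeds all the others at some point $z$, and so equals $h$ near $z$. Its gradient is therefore the only element of $\partial h(z)$, and is a dual grid point. For any $x$, the gradient of a function attaining the maximum at $x$ lies in $\partial h(x)$. □

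The set $\overline V$ depends only on the attraction data and $\mathcal H$. The set $\underline V$ depends only on $h$.

## 5 Finiteness, Duality and Discretization

Define the conjugates
$$h^*(y):=\sup_{x\in\mathbb R^n}\{\langle x,y\rangle-h(x)\},\qquad g_{\mathcal H}^*(y):=\sup_{x\in\mathcal H}\{\langle x,y\rangle-g(x)\},$$
and let $\operatorname{dom}h^*:=\{y\mid h^*(y)<\infty\}$. The Toland–Singer dual problem is
$$\beta:=\inf_{y\in\operatorname{dom}h^*}\{h^*(y)-g_{\mathcal H}^*(y)\}.\tag{D}$$
By the convention $(+\infty)-(+\infty)=+\infty$ of [12], the other points $y$ do not contribute. Let $\mathcal X$ and $\mathcal Y$ be the sets of optimal solutions of (P) and (D).

**Theorem 5.1 (Main Theorem; Wagner [12]).** Let the unit balls be polyhedral, and let $\mathcal H$ be a polyhedron with non-empty interior, possibly $\mathbb R^n$. Then $\alpha=\beta$, and this value is finite if and only if
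$$\sum_{m=1}^{\underline M}\underline w_m\underline B_m^*\ \subseteq\ \sum_{m=1}^{\overline M}\overline w_m\overline B_m^*+\sum_{i=1}^I\mathbb R_+q^i.\tag{5.1}$$
In that case both problems are solvable, and the following statements hold.

1. The finite sets of grid points $\overline V$ and $\underline V$ contain optimal solutions of (P) and (D), respectively.
2. The solution sets determine each other:
$$\mathcal X=\bigcup_{y\in\mathcal Y}X(y),\qquad\mathcal Y=\bigcup_{x\in\mathcal X}\partial h(x).$$

This statement comprises Theorems 5.2 and 8.8, Remark 5.14, and Corollaries 5.15, 5.16, 8.14 and 8.15 of [12].

### 5.1 Existence of a Finite Optimal Value

**Proposition 5.2 (Finiteness Criterion).** We have $\alpha>-\infty$ if and only if $\underline K\subseteq\overline K+Q$.

*Proof.* Fix $x^0\in\operatorname{int}\mathcal H$ and put
$$p^i:=\frac{q^i}{c_i-\langle q^i,x^0\rangle},\qquad P:=\operatorname{conv}\{0,p^1,\dots,p^I\}.$$
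The denominators are positive. Hence $x^0+u\in\mathcal H$ if and only if $\sigma_P(u)\le1$, and the sets $tP$, $t>0$, increase with $t$ and have union $Q$.

Subadditivity gives $-\sigma_A(-b)\le\sigma_A(u+b)-\sigma_A(u)\le\sigma_A(b)$. By (4.1), the functions $g(x^0+u)-\sigma_{\overline K}(u)$ and $h(x^0+u)-\sigma_{\underline K}(u)$ are therefore bounded on $\mathbb R^n$. This is the first of four equivalences:
$$\begin{aligned}
\alpha>-\infty
&\iff\exists t>0:\ \ \sigma_{\underline K}(u)-\sigma_{\overline K}(u)\le t\ \text{ whenever }\sigma_P(u)\le1\\
&\iff\exists t>0:\ \ \sigma_{\underline K}\le\sigma_{\overline K}+t\sigma_P\\
&\iff\exists t>0:\ \ \underline K\subseteq\overline K+tP\\
&\iff\underline K\subseteq\overline K+Q.
\end{aligned}$$
In the second, "$\Leftarrow$" is clear. For "$\Rightarrow$", apply the bound to $u/s$ with $s>\sigma_P(u)$, multiply by $s$, and let $s\downarrow\sigma_P(u)$.

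The third is Lemma 4.1(a). The fourth holds because $\underline K$ is the convex hull of finitely many points, while the convex sets $\overline K+tP$ increase to $\overline K+Q$. □

### 5.2 Duality Statements

**Proposition 5.3.** We have $\alpha=\beta$. If this value is finite, then
$$x\in\mathcal X\text{ and }y\in\partial h(x)\quad\iff\quad y\in\mathcal Y\text{ and }x\in X(y).\tag{5.2}$$

*Proof.* On $\mathcal H\times\operatorname{dom}h^*$, let
$$L(x,y):=g(x)-\langle x,y\rangle+h^*(y).$$
By the definition of $h^*$, we have $L(x,y)\ge g(x)-h(x)$, with equality exactly for $y\in\partial h(x)$. This set is non-empty by Lemma 4.4(b), and is contained in $\operatorname{dom}h^*$. Hence $\inf L=\alpha$.

By the definition of $g_{\mathcal H}^*$, we have $\inf_xL(x,y)=h^*(y)-g_{\mathcal H}^*(y)$, with the infimum attained exactly on $X(y)$. Hence $\inf L=\beta$. Each side of (5.2) says that $(x,y)$ minimizes $L$. □

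### 5.3 Discretization Results

**Proposition 5.4 (Discretization Result).** Let $k:\mathbb R^n\to\mathbb R$ be convex and continuous. If $g-k$ is bounded below on $\mathcal H$, then it attains its infimum over $\mathcal H$ at a point of $\overline V$.

*Proof.* Let $\varepsilon>0$. The continuous function $F:=g-k+\varepsilon g$ tends to $+\infty$ as $|x|\to\infty$ in $\mathcal H$. Its minimizers on $\mathcal H$ therefore form a non-empty compact set. Let $v$ be one of largest Euclidean norm, and let $E_\pi$ be a set from Lemma 4.4(a) that contains $v$.

On $E_\pi$, the function $F=(1+\varepsilon)\ell_\pi-k$ is concave. If $v$ were the midpoint of two distinct points of $E_\pi$, both would be minimizers, and one of them would have larger norm than $v$. So $v\in\overline V$.

Since $g\geq0$, we obtain for every $x\in\mathcal H$
$$\min_{\overline V}\,(g-k)\le F(v)\le F(x)=g(x)-k(x)+\varepsilon g(x).$$
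The left-hand side does not depend on $\varepsilon$. Let $\varepsilon\downarrow0$. □

*Proof of Theorem 5.1.* Propositions 5.2 and 5.3 give $\alpha=\beta$ and the criterion (5.1). Assume that the value is finite.

Proposition 5.4 with $k=h$ yields a point $x\in\mathcal X\cap\overline V$. Lemma 4.4(b) yields a point $y\in\underline V\cap\partial h(x)$, and $y\in\mathcal Y$ by (5.2). This proves statement 1.

Statement 2 follows from (5.2) once $\partial h(x)$ and $X(y)$ are known to be non-empty for $x\in\mathcal X$ and $y\in\mathcal Y$. The first set is non-empty by Lemma 4.4(b). For the second, $g_{\mathcal H}^*(y)$ is finite, so Proposition 5.4 applies with $k=\langle\cdot,y\rangle$. □

## 6 Non-Polyhedral Gauges and Constraints

Theorem 5.1 does not depend on this section. In the chain of Proposition 5.2, only the last equivalence depends on polyhedrality in an essential way. This gives the following extension.

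**Proposition 6.1 (Finiteness Criterion for Arbitrary Gauges).** Let the unit balls be arbitrary, and let $\mathcal H$ be a closed convex set with an interior point $x^0$. Put $P:=(\mathcal H-x^0)^*$. Then $\alpha=\beta$, and this value is finite if and only if
$$\underline K\subseteq\overline K+tP\quad\text{for some }t>0.\tag{6.1}$$
If $\mathcal H$ is a polyhedron as in Section 3, then (6.1) is equivalent to (5.1).

*Proof.* For a closed convex set $B$ with $0\in\operatorname{int}B$, the polar $B^*$ is compact and $\gamma_B=\sigma_{B^*}$ [9, Theorem 14.5, Corollary 14.5.1]. Hence (4.1) remains valid, and $x^0+u\in\mathcal H$ if and only if $\sigma_P(u)\le1$. The first three equivalences in the proof of Proposition 5.2 now give (6.1).

The proof of $\alpha=\beta$ needs only $\partial h(x)\ne\emptyset$. A subgradient at $x$ is $\sum_m y^m$, where $y^m$ maximizes $\langle x-\underline a^m,\cdot\rangle$ over $\underline K_m$.

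Now let $\mathcal H$ be a polyhedron. By Lemma 4.1(b), $P=\operatorname{conv}\{0,p^1,\dots,p^I\}\subseteq Q$, so (6.1) implies (5.1). Conversely, (5.1) gives $\underline K\subseteq\overline K+S$ with the bounded set $S:=Q\cap(\underline K-\overline K)$.

By Carathéodory's theorem for cones, each $q\in S$ is a non-negative combination of a linearly independent subfamily of the $p^i$. There are finitely many such subfamilies, and for each of them the coefficients depend linearly on $q$. The sum of the coefficients is therefore at most some $t>0$ throughout $S$, that is, $S\subseteq tP$. □

Two examples in $\mathbb R^2$ show the limits of this extension.

**Example 6.2 (Attainment may fail).** Take Euclidean distances and no constraints. Place attraction points of weight 1 at $\pm e^1,\pm e^2$, and a repulsion point of weight 4 at the origin. Then
$$g(x)-h(x)=\sum_{i=1}^2\big(|x-e^i|+|x+e^i|-2|x|\big).$$
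The $i$-th summand is non-negative and vanishes only at non-zero multiples of $e^i$, so $g-h>0$ everywhere. At $x=se^1$ with $s\geq1$, the value is $2\sqrt{s^2+1}-2s$, which tends to $0$. Thus $\alpha=0$ is not attained.

**Example 6.3 (The bound $t$ cannot be dropped).** Let $g=\|\cdot\|_2$, $h=\|\cdot\|_{4/3}$ and $\mathcal H=\{x\mid x_2\ge x_1^2\}$. The cone $\bigcup_{t>0}tP$ consists of the linear forms bounded above on $\mathcal H$, so it equals $\{y\mid y_2<0\}\cup\{0\}$. Its sum with the Euclidean disc $\overline K$ is
$$\{y\mid y_2<1\}\cup\{(0,1)\},$$
which contains the $\ell_4$-ball $\underline K$. The analogue of (5.1) therefore holds. Nevertheless $\alpha=-\infty$, because
$$g(s,s^2)-h(s,s^2)=s^2\big[(1+s^{-2})^{1/2}-(1+s^{-4/3})^{3/4}\big]=-\tfrac34s^{2/3}+O(1)\qquad(s\to\infty).$$

## 7 Conclusion

For polyhedral gauges and polyhedral feasible sets with non-empty interior, the finiteness criterion reduces to a chain of four equivalences. The primal discretization result follows from one perturbation of the weights, and the dual statements follow by exchanging two infima. The criterion remains valid for arbitrary gauges, and in the form (6.1) for all closed convex feasible sets with non-empty interior.

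We have not revisited the geometric duality map or the computation of grid points in [12]. For non-polyhedral attraction gauges, Example 6.2 shows that attainment requires a further condition, which we do not determine here.
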